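# Bounding Optimal Solutions under Endless Data Modification in Polylogarithmic Time per Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a regularized linear classifier whose $n\times d$ training matrix is modified one entry at a time, without end. Known methods bound the new optimal solution at a cost proportional to the number of modified entries. Their bounds widen as modifications accumulate, so the classifier must eventually be re-trained. We show that re-training can be avoided altogether.

For a fixed smooth Lipschitz loss and a fixed strongly convex penalty, we give a randomized data structure that bounds any coefficient or test score of the current optimal classifier to within $\varepsilon$. Its worst-case time per modified entry is $\tilde O(1+1/(n\varepsilon^2))$, however dense the data are. At the statistical accuracy $\varepsilon=n^{-1/2}$, this time is polylogarithmic.

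We also prove unconditional lower bounds for methods with $\tilde O(n+d)$ memory. The trade-off above is optimal for $1/n\le\varepsilon\le n^{-1/2}$. At $\varepsilon=n^{-1/2}$, every method whose bounds never fail is slower by a factor $\tilde\Omega(n)$.

## 1 Introduction

This paper concerns the upkeep of a linear classifier, such as logistic regression or the support vector machine (SVM), when its training data keep changing. Hanada, Shibagaki, Sakuma and Takeuchi [1] considered the modification of a set $\mathcal M$ of entries of the data matrix, which may be scattered spots, whole instances or whole features. They showed that the duality gap of the old solution can be updated in time $O(|\mathcal M|)$ from $O(n+d)$ stored numbers. The gap gives bounds

$$L(w_j^*)\le w_j^*\le U(w_j^*)$$

on the coefficients of the new solution.

These bounds are built around the old solution. They therefore lose their value as the optimum moves away, and the classifier has to be re-trained at a cost unrelated to $|\mathcal M|$. We ask the question that this leaves open: *how tight can the bounds be kept forever, if no modification may ever cost more than $\tilde O(|\mathcal M|)$?*

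We show that, for smooth losses and nearly linear memory, the answer is $n^{-1/2}$ up to logarithmic factors. This is also the order of the standard bound on the sampling error of the classifier itself [5]. In the following summary, the smoothness and regularization parameters are fixed.

1. Accuracy $\varepsilon$ can be maintained in worst-case time $\tilde O(1+1/(n\varepsilon^2))$ per modified entry. A test instance is scored in time nearly linear in its number of nonzeros (Theorem 1).
2. With $\tilde O(n+d)$ memory, no method improves this trade-off by more than logarithmic factors for $1/n\le\varepsilon\le n^{-1/2}$ (Theorem 2(i)).
3. A small failure probability is indispensable. For $\varepsilon\ge n^{-1/2}$, bounds that always hold, as those of [1] do, cost $\tilde\Omega(1/\varepsilon^2)$ per operation with the same memory (Theorem 2(ii)).

The main difficulty is that the time budget is far below the cost of one stochastic gradient. Changing one entry of a dense row can change that row's dual variable by a constant, and with it all $d$ coefficients. Yet there is no time to read the row. Estimating its margin from a few sampled entries does not help directly, because a nonlinear loss turns the noise into bias.

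### 1.1 Related Works

Bounds after data modification were developed for instance changes in [2], for entry changes in [1], and for general low-rank changes in [3]. Monitoring a least squares model in order to trigger re-training was studied in [4]. All of these rely on a reference solution that has to be recomputed from time to time.

Another line of work updates the solution itself. Mavrothalassitis et al. [6] follow $n$ insertions at objective error $1/n$, which corresponds to $\varepsilon=n^{-1/2}$, using $\tilde O(n^{4/3})$ gradient evaluations. Jiang, Peng and Weinstein [7] study least squares under row updates. The unit of work in these papers is a whole row. Even one gradient evaluation per modification would cost $\Theta(d)$ for a single entry of dense data.

For a fixed dataset, Clarkson, Hazan and Woodruff [8] train margin classifiers in time $\tilde O((n+d)/\varepsilon^2)$. Length-squared sampling [9] gives dimension-free algorithms for linear regression [10, 11]. The algorithm of Bakshi and Tang [11] has an $\varepsilon^{-2}$ dependence, both for solving and for reading one coefficient. Running it again after every $\varepsilon n$ modifications would cost about $\sqrt n$ per entry at $\varepsilon=n^{-1/2}$, and would cover only the quadratic loss. We know of no earlier method that keeps a polynomially small error for general losses with polylogarithmic time per entry and per coefficient read.

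We borrow several techniques.

- The inner iteration is a variance-reduced saddle-point method in the manner of [12, 13].
- The telescoping estimator is multilevel Monte Carlo [14]. It was combined with fixed-point iteration for interacting particles in [15].
- Dyadic rebuilding goes back to [16].
- The conversion of expected time into worst-case time follows [17].
- The lower bounds adapt the counting method of Borodin and Cook [18] and cell-sampling arguments such as [19].

Our contribution to the upper bound is a way of sharing row and column samples across accuracy levels and across time. With it, following the solution through $n$ arbitrary modifications costs only logarithmic factors more than building the structure once.

## 2 Problem Setup and Background

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, the $j$th unit vector is $e_j$, and $f^*$ is the convex conjugate of $f$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in the parameters.

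For the upper bound, arithmetic, random draws and evaluation of the scalar functions below take unit time. A matrix entry can be read in logarithmic time. When comparing with the lower bounds, which measure memory in bits, we count a stored number as polylogarithmically many bits.

### 2.2 Regularized Learning Problems

As in [1], let $Z=\mathrm{diag}(y)X\in\mathbb R^{n\times d}$, with rows $z_i$ and columns $z_{\cdot j}$. The classifier is

$$w^*=\arg\min_{w\in\mathbb R^d}\ \frac1n\sum_{i\in[n]}\phi(z_i^\top w)+\psi(w),\qquad \psi(w)=\sum_{j\in[d]}\psi_j(w_j).\tag{1}$$

Throughout, $\|z_i\|\le1$, the loss $\phi$ is convex and 1-Lipschitz, and each $\psi_j$ is minimized at $0$. We use the two properties named in [1].

**Property A.** The loss is differentiable and $\phi'$ is $\gamma^{-1}$-Lipschitz.

**Property B.** Each $\psi_j$ is $\lambda$-strongly convex.

Under Property B, the derivative $(\psi_j^*)'$ is $\lambda^{-1}$-Lipschitz and vanishes at $0$. We put $\kappa=1/(\lambda\gamma)$. By decreasing $\gamma$ if necessary, we may assume $\kappa\ge1$.

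**Example (Smoothed-hinge SVM).** Here $-\phi'(r)=\min\{1,\max\{0,(1-r)/\gamma\}\}$ and $\psi(w)=\frac\lambda2\|w\|^2$. The logistic loss also has Property A, and the elastic net also has Property B.

### 2.3 Endless Data Modification

At each step, one entry of $Z$ is overwritten by an arbitrary value that keeps its row in the unit ball. We write $Z(t)$ and $w^*(t)$ for the matrix and the solution after step $t$. The sequence may have any length. The modifications and the test instances must not depend on the random choices of the method.

A set $\mathcal M$ of modifications is applied in $2|\mathcal M|$ steps, by first clearing the entries and then writing them. This covers the spot, instance and feature scenarios of [1].

### 2.4 Decisions Based on the Bounds

A query is a vector $x$ with $\|x\|\le1$. The answer is an interval $[L,U]$ of length $2\varepsilon$ that should contain $x^\top w^*(t)$. The choice $x=e_j$ bounds a coefficient. For a test instance, a correct interval determines the label given by the exactly re-trained classifier whenever $|x^\top w^*(t)|>2\varepsilon$.

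## 3 Maintaining Tight Bounds without Re-Training

**Theorem 1.** *Assume Property B, and let $0<\varepsilon\le1/\lambda$ and $0<\beta<1/2$. There is a randomized data structure that, after any step $t$, answers a query $x$ in time $\tilde O(\mathrm{nnz}(x))$ with an interval of length $2\varepsilon$. This interval contains $x^\top w^*(t)$ with probability at least $1-\beta$. The worst-case time per modified entry is as follows.*

*Case (i): the loss has Property A.*
$$\tilde O\Big(1+\frac{\kappa^2}{n\lambda^2\varepsilon^2}\Big).$$

*Case (ii): the loss is not assumed smooth, and its proximal map can be evaluated.*
$$\tilde O\Big(1+\frac{1}{n\lambda^6\varepsilon^6}\Big).$$

*Besides $Z$, the structure stores $\tilde O(n+d+\kappa)$ numbers, where $\kappa=2/(\lambda\varepsilon)^2$ in Case (ii). Initialization takes one pass over $Z$, plus $O(d)$ time and the time of $n$ steps. None of these bounds depends on $t$.*

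The proof is in Appendix A. In Case (i), accuracy $1/(\lambda\sqrt n)$ costs $\tilde O(\kappa^2|\mathcal M|)$ for every modification $\mathcal M$. Case (ii) includes the ordinary hinge loss, for which accuracy $n^{-1/6}/\lambda$ costs $\tilde O(|\mathcal M|)$.

The rest of this section defines one copy of the structure for Case (i). The full structure takes the median over $O(\log(1/\beta))$ independent copies.

**States.** A *state* is a pair $\theta=(q,v)\in\mathbb R^d\times\mathbb R^d$. It determines a coefficient vector, and a dual value for every possible row $x$:
$$w_\theta=\nabla\psi^*(q),\qquad a_\theta(x)=-\phi'(x^\top v).$$
Define
$$F_t(\theta)=\Big(\frac1n\sum_i a_\theta(z_i(t))\,z_i(t),\ \ w_\theta\Big).\tag{2}$$
The optimality condition of (1) says that $F_t$ has a fixed point $\theta_t^*=(q^*(t),w^*(t))$.

In our states, $q$ is an implicit combination of a few rows. The vector $v$ is a sparse random substitute for $w^*(t)$. It can be far from $w^*(t)$ in norm, but it will be accurate in each fixed direction.

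**Epochs.** Let $\tau_0$ be the power of two in $(n/2,n]$. Time is cut into epochs of $\tau_0$ steps, with a uniformly random offset. Each epoch starts afresh with new randomness. Within an epoch we count time as $t=0,\dots,\tau_0-1$.

**A column distribution that rarely changes.** There are $d$ initial *tickets* and $n$ later ones. Initial ticket $j$ has weight $\|z_{\cdot j}(0)\|^2$ and belongs to column $j$. Later ticket $t$ has weight $1$ and is handed to the column modified at step $t$. The total weight is at most $2n$. Let $\mu_j(t)$ be the weight held by column $j$ at time $t$.

Draw $\zeta$ uniformly from $[0,1)$. Column $j$ has a *checkpoint* at time $0$, and at every $t$ for which $(\mu_j(t-1),\mu_j(t)]$ contains a point of $\{2^{k+\zeta}:k\in\mathbb Z\}$. Let $2n\,p_j(t)$ be its weight at its latest checkpoint.

Then $p_j(t)$ is nondecreasing in $t$. Entries have magnitude at most one, and the weight cannot double between checkpoints. Hence
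$$\|z_{\cdot j}(t')\|^2\le\mu_j(t)\le4n\,p_j(t)\qquad(0\le t'\le t).\tag{3}$$

A *seed* $s$ consists of a uniform row index $i$ and an independent ticket. Each ticket is drawn with probability equal to its weight divided by $2n$, and with the remaining probability the seed has no ticket. The seed *hits* column $j$ at time $t$ if its ticket belonged to $j$ at that column's latest checkpoint. This has probability $p_j(t)$. Put
$$F^s_t(\theta)=\Big(a_\theta(z_i(t))\,z_i(t),\ \ \frac{(w_\theta)_j}{p_j(t)}\,e_j\Big),\tag{4}$$
where $j$ is the column hit. The second component is $0$ if no column is hit.

**Levels.** Set
$$K=\Big\lceil\log_2\frac{512}{\lambda^2\varepsilon^2}\Big\rceil,\quad \eta=\frac{2^{-13}}\kappa,\quad B=\big\lceil2^{16}\kappa\,(K+\ln(1600\kappa))\big\rceil,\quad \tau_\ell=\max\{1,\tau_02^{-\ell}\}.$$
At the start of the epoch, draw a list $\mathcal S_{\ell,m}$ of $B2^{\ell-m}$ seeds for each $1\le\ell\le K$ and $0\le m\le\ell$. All seeds are independent, and they are kept for the whole epoch.

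We maintain states $\theta^0=0,\theta^1,\dots,\theta^K$. At time $t$, every level $\ell\ge1$ with $\tau_\ell\mid t$ is *refreshed*, in increasing order of $\ell$. A refresh has two stages.

First, with the convention $F_t^s(\theta^{-1})=0$, form
$$\bar\theta^\ell=\sum_{m=0}^{\ell-1}\frac1{|\mathcal S_{\ell,m}|}\sum_{s\in\mathcal S_{\ell,m}}\big(F^s_t(\theta^m)-F^s_t(\theta^{m-1})\big).\tag{5}$$

Second, let $s_0,\dots,s_{B-1}$ be the seeds of $\mathcal S_{\ell,\ell}$. Starting from $\theta_0=\bar\theta^\ell$, iterate
$$g_k=\bar\theta^\ell+F^{s_k}_t(\theta_k)-F^{s_k}_t(\theta^{\ell-1}),\qquad \theta_{k+1}=\frac{\theta_k+\eta g_k}{1+\eta},\tag{6}$$
and set $\theta^\ell=\theta_B$.

The copy's estimate for a query $x$ is $x^\top v^K$, where $\theta^K=(q^K,v^K)$.

**Why this works.** A refresh never uses the previous value of its own level. The lower levels are therefore independent of the seeds of level $\ell$, and these seeds can be reused safely.

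The squared error of level $\ell$ will be of order $2^{-\ell}$. The $m$th block of (5) has $B2^{\ell-m}$ terms, changes about $2^m$ times per epoch, and is consulted by $O(B2^{K-\ell})$ seeds. The product of these three numbers is $O(B^22^K)$ for every $\ell$ and $m$.

## 4 Limits on Obtaining Tighter Bounds

The lower bounds count only *probes*, that is, reads of entries of the current matrix. A method may preprocess the initial matrix arbitrarily. Computation, a clock and a read-only random string are free, and the method is told each modification. Between operations it keeps $S$ bits of memory. It needs to answer only the queries $e_j$.

We say that a method has *cost $(T,Q)$* if there is a number $C$ such that, for every initial matrix and every fixed sequence of $m$ modifications and $m'$ queries, the expected number of probes is at most $C+Tm+Qm'$. Thus amortization and any start-up cost are allowed.

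**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large even $n$. Consider a method with cost $(T,Q)$ for the smoothed-hinge SVM with $\gamma=1/2$, $\lambda=1/64$ and at most $n+1$ features. Let $\rho=1+S/n$.*

*(i) If each answer is correct with probability at least $0.99$, and $1/n\le\varepsilon\le c/(\rho\sqrt n)$, then*
$$T+Q\ge\frac{c}{\rho^2\,n\varepsilon^2}.$$

*(ii) If every answer is always correct, and $n^{-1/2}\le\varepsilon\le c/\sqrt\rho$, then*
$$T+Q\ge\frac{c}{\rho\,\varepsilon^2}.$$

The proof is in Appendix A. With $\tilde O(n+d)$ memory, $\rho$ is polylogarithmic. Part (i) then matches Theorem 1(i), so no accuracy polynomially better than $n^{-1/2}$ is possible at cost $\tilde O(|\mathcal M|)$ with fast queries.

Part (ii) applies to every method of this memory size that combines the bounds of [1] with partial optimization and re-training, under any schedule. At cost $\tilde O(|\mathcal M|)$ with fast queries, no such method can guarantee polynomially small intervals.

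## 5 Conclusions

A smooth regularized classifier can be followed through any number of entry modifications, at statistical accuracy, in polylogarithmic worst-case time per entry. With nearly linear memory, the accuracy cannot be polynomially improved and the failure probability cannot be removed.

The results are theoretical. The constants are large, and we report no experiments. We have not shown that the dependence on $\lambda$ and $\gamma$, or the exponent in Case (ii), is optimal. Penalties without Property B, and modifications chosen in response to the answers, are not covered.

# Appendix

## A Proofs

We begin with four lemmas. In all of them we fix an epoch and condition on the offset and on $\zeta$, so that $Z(t)$ and $p_j(t)$ are deterministic.

A state is *admissible at time $t$* if $q_j=v_j=0$ whenever $p_j(t)=0$. For such $j$ we then also have $(w_\theta)_j=0$. By (3), the state $\theta_t^*$ and every state formed up to time $t$ are admissible at time $t$.

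Define a Euclidean seminorm and a pseudometric by
$$|\theta|_t^2=\frac{\|q\|^2}\lambda+\frac{\|Z(t)v\|^2}{n\gamma},$$
$$D_t(\theta,\theta')^2=\lambda\|w_\theta-w_{\theta'}\|^2+\frac\gamma n\sum_i\big(a_\theta(z_i(t))-a_{\theta'}(z_i(t))\big)^2.$$
Let $\mathcal F_t$ consist of the linear functionals
$$f(\theta)=\sqrt\lambda\,x^\top v\quad(\|x\|\le1),\qquad f(\theta)=\sqrt{\frac{\gamma}{4p_j(t)}}\;q_j\quad(p_j(t)>0).$$
For a random state, put
$$N_t(\theta)^2=\sup_{f\in\mathcal F_t}\mathbb E f(\theta)^2,\qquad \mathrm{err}_t(\theta)^2=\max\big\{\mathbb E D_t(\theta,\theta_t^*)^2,\ N_t(\theta-\theta_t^*)^2\big\}.$$
The supremum is outside the expectation, and $N_t$ satisfies the triangle inequality. We omit $t$ when it is fixed.

**Lemma 1.** *Let $H(\theta)=\psi^*(q)+\frac1n\sum_i\phi(z_i^\top v)$, and let*
$$V(\theta,\theta')=H(\theta)-H(\theta')-\langle\nabla H(\theta'),\theta-\theta'\rangle.$$
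*For all states $\theta,\theta',\chi$:*

*(a) $\frac12D(\theta,\theta')^2\le V(\theta,\theta')\le\frac12|\theta-\theta'|^2$;*

*(b) $|\langle\nabla H(\theta)-\nabla H(\theta'),\chi\rangle|\le D(\theta,\theta')\,|\chi|$;*

*(c) $\langle\nabla H(\theta)-\nabla H(\theta'),F(\theta)-F(\theta')\rangle=0$.*

*Proof.* A convex function $h$ with $M$-Lipschitz derivative satisfies
$$\frac{(h'(a)-h'(b))^2}{2M}\le h(a)-h(b)-h'(b)(a-b)\le\frac M2(a-b)^2$$
by [20, Theorem 2.1.5]. Applying this to $\phi$ and to each $\psi_j^*$ gives (a).

Write $F=(F^{(1)},F^{(2)})$. Then $\nabla H=(F^{(2)},-F^{(1)})$. This gives (c) directly, and (b) by Cauchy–Schwarz. ∎

**Lemma 2.** *Let $\theta,\theta'$ be admissible random states, let $s$ be a seed independent of them, and let $\Delta=F^s(\theta)-F^s(\theta')$. Then:*

*(a) $\mathbb E_sF^s(\theta)=F(\theta)$, and $|F(\theta)-F(\theta')|^2\le\mathbb E_s|\Delta|^2\le4\kappa D(\theta,\theta')^2$;*

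*(b) $|f(F(\theta)-F(\theta'))|\le D(\theta,\theta')$ for all $f\in\mathcal F$;*

*(c) $N(\Delta)^2\le4\kappa\,N(\theta-\theta')^2$.*

*Proof.* Put $\alpha_i=a_\theta(z_i)-a_{\theta'}(z_i)$ and $u=w_\theta-w_{\theta'}$. Sums over $j$ range over the columns with $p_j>0$.

(a) Unbiasedness follows from (4) and admissibility. The first inequality is Jensen's. By (3),
$$\mathbb E_s|\Delta|^2\le\frac{\|\alpha\|^2}{\lambda n}+\sum_j\frac{u_j^2\|z_{\cdot j}\|^2}{n\gamma p_j}\le\kappa\cdot\frac\gamma n\|\alpha\|^2+4\kappa\cdot\lambda\|u\|^2.$$

(b) For the first kind of functional, $\lambda(x^\top u)^2\le\lambda\|u\|^2$. For the second kind, Cauchy–Schwarz and (3) give
$$\frac\gamma{4p_j}\Big(\frac{z_{\cdot j}^\top\alpha}{n}\Big)^2\le\frac\gamma n\|\alpha\|^2.$$

(c) Let $\pi=N(\theta-\theta')$. The Lipschitz bounds on $(\psi_j^*)'$ and $\phi'$ give
$$\mathbb Eu_j^2\le\frac{4p_j\pi^2}{\gamma\lambda^2},\qquad \mathbb E\alpha_i^2\le\frac{\pi^2}{\lambda\gamma^2}.$$
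For the two kinds of functional, $\mathbb Ef(\Delta)^2$ is therefore
$$\lambda\sum_j\frac{x_j^2\,\mathbb Eu_j^2}{p_j}\le4\kappa\pi^2\qquad\text{and}\qquad\frac\gamma{4np_j}\sum_iz_{ij}^2\,\mathbb E\alpha_i^2\le\kappa\pi^2,$$
respectively. ∎

**Lemma 3 (Drift).** *If $t'\le t$ and $\theta$ is admissible at time $t'$, then*
$$\mathrm{err}_t(\theta)\le\mathrm{err}_{t'}(\theta)+4\sqrt{\frac{t-t'}{\lambda n}}.$$

*Proof.* Let $k=t-t'\le n$ and $\xi=\sqrt{k/(\lambda n)}$. At most $k$ rows differ between the two times, and dual values lie in $[-1,1]$. Hence $F_t(\theta^*_{t'})=\theta^*_{t'}+(r,0)$, where
$$\|r\|\le\frac{2k}n,\qquad |r_j|\le\frac{\sqrt k}n\big(\|z_{\cdot j}(t)\|+\|z_{\cdot j}(t')\|\big)\le2\sqrt{\frac kn}\sqrt{4p_j(t)}.$$
Since $\gamma\le1/\lambda$, it follows that $|(r,0)|_t\le2\xi$ and $|f(r,0)|\le2\xi$ for all $f\in\mathcal F_t$. Moreover,
$$\theta^*_t-\theta^*_{t'}=F_t(\theta^*_t)-F_t(\theta^*_{t'})+(r,0).\tag{7}$$

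Let $D=D_t(\theta_t^*,\theta_{t'}^*)$, and take the inner product of (7) with $\nabla H_t(\theta_t^*)-\nabla H_t(\theta_{t'}^*)$. The left side becomes $V(\theta_t^*,\theta_{t'}^*)+V(\theta_{t'}^*,\theta_t^*)$, which is at least $D^2$. By Lemma 1(b,c), the right side is at most $2\xi D$. Thus $D\le2\xi$. Lemma 2(b) and (7) now give $N_t(\theta_t^*-\theta_{t'}^*)\le4\xi$.

Admissibility and the monotonicity of $p_j$ give
$$N_t(\theta-\theta_{t'}^*)\le N_{t'}(\theta-\theta_{t'}^*).$$
The changed rows add at most $4\gamma k/n\le4\xi^2$ to a squared distance, so
$$D_t(\theta,\theta_{t'}^*)\le D_{t'}(\theta,\theta_{t'}^*)+2\xi.$$
The triangle inequality completes the proof. ∎

Set $\delta_\ell^2=64\cdot2^{-\ell}/\lambda$.

**Lemma 4 (Refresh).** *Suppose that level $\ell$ is refreshed at time $t$, and that $\mathrm{err}_t(\theta^m)\le\delta_m$ for all $m<\ell$. Then the new state satisfies $\mathrm{err}_t(\theta^\ell)\le\delta_\ell/2$.*

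*Proof.* The states $\theta^0,\dots,\theta^{\ell-1}$ depend only on lists whose first index is less than $\ell$. They are thus independent of all seeds used in this refresh. Write $y=\theta^{\ell-1}$ and $\delta=\delta_{\ell-1}$.

*Step 1: the error of (5).* Let $e=\bar\theta^\ell-F(y)$. Given the lower levels, the terms of (5) are independent and their means telescope to $F(y)$.

For $m\ge1$, Lemma 2 bounds the second moment of $F^s(\theta^m)-F^s(\theta^{m-1})$ by
$$4\kappa(\delta_m+\delta_{m-1})^2\le24\kappa\delta_m^2,$$
both in $|\cdot|$ and under any $f\in\mathcal F$. For $m=0$ the term is $(-\phi'(0)z_i,0)$, whose second moments are at most $1/\lambda\le24\kappa\delta_0^2$. Therefore
$$\sigma^2:=\max\{\mathbb E|e|^2,N(e)^2\}\le\sum_{m<\ell}\frac{24\kappa\delta_m^2}{B2^{\ell-m}}\le\frac{24}{2^{16}}\,\delta_\ell^2.\tag{8}$$

*Step 2: contraction of $V$.* Put $V_k=V(\theta_k,\theta^*)$, $D_k=D(\theta_k,\theta^*)$ and $G_k=\nabla H(\theta_k)-\nabla H(\theta^*)$. Expanding the definition of $V$ gives
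$$V_{k+1}=V_k-V(\theta_k,\theta_{k+1})+\langle G_{k+1},\theta_{k+1}-\theta_k\rangle.$$
By (6), $\theta_{k+1}-\theta_k=\eta(g_k-\theta^*)-\eta(\theta_{k+1}-\theta^*)$. By convexity, $\langle G_{k+1},\theta_{k+1}-\theta^*\rangle\ge V_{k+1}$. By Lemma 1(a,b),
$$\eta\langle G_{k+1}-G_k,g_k-\theta^*\rangle-V(\theta_k,\theta_{k+1})\le\frac{\eta^2}2|g_k-\theta^*|^2.$$
Combining these facts,
$$(1+\eta)V_{k+1}\le V_k+\eta\langle G_k,g_k-\theta^*\rangle+\frac{\eta^2}2|g_k-\theta^*|^2.\tag{9}$$

Write
$$g_k-\theta^*=e+F(\theta_k)-F(\theta^*)+\chi_k.\tag{10}$$
Here $\chi_k$ is the centered version of $F^{s_k}(\theta_k)-F^{s_k}(y)$, so it has mean zero over $s_k$ given $e$, $y$ and $\theta_k$. Lemmas 1(b,c) and 2(a) give
$$\mathbb E_{s_k}\langle G_k,g_k-\theta^*\rangle=\langle G_k,e\rangle\le\tfrac18D_k^2+2|e|^2,$$
$$\mathbb E_{s_k}|g_k-\theta^*|^2\le2|e|^2+16\kappa D_k^2+8\kappa D(y,\theta^*)^2.$$
Using $D_k^2\le2V_k$ and $\eta\kappa\le1/64$ in (9), we obtain
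$$(1+\eta)\,\mathbb EV_{k+1}\le(1+\eta/2)\,\mathbb EV_k+\eta\,(3\sigma^2+4\eta\kappa\delta^2).\tag{11}$$

*Step 3: contraction of $N$.* Put $\pi_k=N(\theta_k-\theta^*)$. Substitute (10) into (6) and apply $f\in\mathcal F$. The centered term contributes no cross term, so convexity of the square gives
$$(1+\eta)\,\mathbb Ef(\theta_{k+1}-\theta^*)^2\le\pi_k^2+\eta\,\mathbb Ef\big(e+F(\theta_k)-F(\theta^*)\big)^2+\eta^2\,\mathbb Ef(\chi_k)^2.$$
By Lemma 2(b), the middle expectation is at most $2\sigma^2+4\mathbb EV_k$. By Lemma 2(c), the last one is at most $8\kappa(\pi_k^2+\delta^2)$. Hence
$$(1+\eta)\pi_{k+1}^2\le(1+\eta/8)\pi_k^2+4\eta\,\mathbb EV_k+\eta\,(2\sigma^2+8\eta\kappa\delta^2).\tag{12}$$

*Step 4: conclusion.* Let $\Phi_k=\pi_k^2+16\,\mathbb EV_k$, so that $\mathrm{err}(\theta_k)^2\le\Phi_k$. By (11) and (12),
$$(1+\eta)\Phi_{k+1}\le(1+3\eta/4)\Phi_k+\eta\,(50\sigma^2+72\eta\kappa\delta^2).$$
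Since $\theta_0-\theta^*=e+F(y)-F(\theta^*)$, Lemmas 1(a) and 2(a,b) give $\Phi_0\le18\sigma^2+66\kappa\delta^2$. Also $(1+3\eta/4)/(1+\eta)\le1-\eta/8$. Solving the recursion,
$$\Phi_B\le218\sigma^2+\big(66\kappa\exp(-\eta B/8)+288\eta\kappa\big)\delta^2.$$
Finally, (8) and $\delta^2=2\delta_\ell^2$ give
$$\Phi_B\le\Big(\frac{218\cdot24}{2^{16}}+\frac{132}{1600}+\frac{576}{2^{13}}\Big)\delta_\ell^2<\frac{\delta_\ell^2}4.\qquad∎$$

### A.1 Proof of Theorem 1

We first prove Case (i).

**Accuracy of one copy.** We claim that $\mathrm{err}_t(\theta^\ell)\le\delta_\ell$ for all levels and all times.

For $\ell=0$, we have $\|q^*\|\le1$ and $\|w^*\|\le1/\lambda$. By (3), $(q_j^*)^2\le4p_j$. These give $\mathrm{err}_t(0)^2\le5/\lambda\le\delta_0^2$.

Suppose that the claim holds below level $\ell$. By Lemma 4, the error of level $\ell$ was at most $\delta_\ell/2$ at its latest refresh. At most $\tau_\ell-1\le n2^{-\ell}$ steps have passed since then, so Lemma 3 adds at most $\delta_\ell/2$. This proves the claim.

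In particular, for $\|x\|\le1$,
$$\mathbb E\big(x^\top v^K-x^\top w^*(t)\big)^2\le\delta_K^2/\lambda\le\varepsilon^2/8.$$
So the estimate errs by more than $\varepsilon$ with probability at most $1/8$.

**Shared storage.** We keep a binary tree of partial sums of the squared column norms, from which initial tickets are drawn. We also keep the last $n$ modifications. For these steps, a search tree ordered by location and time holds the overwritten values of matrix entries and tree nodes.

Any entry or node can then be read as of any of the last $n$ steps. This takes $\tilde O(1)$ time per step and per read, and $\tilde O(n+d)$ memory. Below, an *operation* is a task of cost $\tilde O(1)$.

**Representation.** An *atom* is a state $(c\,z_i(t'),\,c'e_j)$, stored as the tuple $(i,t',j,c,c')$. Each term of (5) is one atom. By (6),
$$\theta_k-\bar\theta^\ell=\sum_{r<k}\eta(1+\eta)^{r-k}\big(F_t^{s_r}(\theta_r)-F_t^{s_r}(\theta^{\ell-1})\big),$$
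which is a sum of $k$ atoms. Hence $\theta^\ell$ is a sum of at most $2B2^\ell$ atoms.

The *view* that a seed has of a state $(q,v)$ is the pair $(z_i(t)^\top v,\ q_j)$, where $i$ is its row and $j$ is the column it hits, if any. The view is linear in the state, and together with $p_j(t)$ it determines the atom (4). The view of one atom is computed by reading two matrix entries.

The *readers* of level $\ell$ are the seeds in all lists whose second index is $\ell$ or $\ell+1$. There are at most $3B2^{K-\ell}$ of them. Each stores its current views of $\bar\theta^\ell$ and $\theta^\ell$. The vector $v^K$ is also kept explicitly in a dictionary, at one operation per changed atom.

**Disturbances.** A step *disturbs* a seed if it modifies the seed's row, or if it creates a checkpoint for the column that now holds the seed's ticket. If a seed is not disturbed, then its row, the column it hits and that column's probability are all unchanged.

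Fix the offset and a step $t\ge1$. The first event has probability $1/n$. Suppose that the step raises a column's weight from $\mu$ to $\mu+1$. The ticket and $\zeta$ are independent, so the second event has probability
$$\frac{\mu+1}{2n}\,\min\{1,\log_2(1+1/\mu)\}\le\frac1n.$$
A given step therefore disturbs a given seed with probability at most $2/n$.

Disturbed seeds are found from lists indexed by row, by column and by ticket. Appending the holders of the new ticket to their column's list costs $O(1+B2^K/n)$ operations in expectation.

**Expected work in each step.** Because of the random offset, a given step is a multiple of $\tau_m$ within its epoch with probability $1/\tau_m\le2^{m+1}/n$. A step involves four kinds of work.

1. *Starting an epoch.* With probability at most $2/n$, we draw $O(B2^K)$ seeds and start all states at zero. The initial refreshes are counted in items 3 and 4.

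2. *Repairing views.* A disturbed reader of level $\ell$ recomputes its views from the atoms. The expected work per level is
$$O\big(B2^{K-\ell}\cdot n^{-1}\cdot B2^\ell\big).$$

3. *Updating (5).* At a refresh of level $\ell$, the atom of $s\in\mathcal S_{\ell,m}$ can change only if $\tau_m\mid t$, or if $s$ was disturbed in the last $\tau_\ell$ steps. We recompute it only in these cases. At a given step this happens with probability at most
$$\frac{2^{m+1}}n+\frac1{\tau_\ell}\cdot\frac{2\tau_\ell}n\le\frac{2^{m+2}}n.$$
The new atom comes from stored views. Replacing it costs $O(1)$ operations per reader of level $\ell$. The expected work per pair $(\ell,m)$ is
$$O\big(B2^{\ell-m}\cdot2^mn^{-1}\cdot B2^{K-\ell}\big).$$

4. *Running (6).* The iteration takes $O(B^2)$ operations. Passing its $B$ atoms to the readers takes $O(B^22^{K-\ell})$. This happens with probability at most $2^{\ell+1}/n$.

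Let $X_t$ be the number of operations that step $t$ requires, with $t$ now denoting global time. Summing the four items, for every $t$,
$$\mathbb EX_t\le T_0,\qquad\text{where } T_0=O\big(1+K^2B^22^K/n\big)=\tilde O\Big(1+\frac{\kappa^2}{n\lambda^2\varepsilon^2}\Big).$$

**Worst-case time.** Allow each copy only $W=\lceil16T_0(1+\log_2n)\rceil$ operations per step. A copy that falls behind continues its work in order, using the shared history. When one of its epochs begins, it drops any unfinished work.

Suppose that a copy is behind after step $t$. Go back to the last time it was up to date, or to the start of the epoch. This gives some $r\le\tau_0$ with $X_{t-r+1}+\dots+X_t>rW$. If $r'$ is the power of two in $[r,2r)$, then the last $r'$ steps required more than $r'W/2$ operations.

By Markov's inequality, this has probability at most $2T_0/W$ for each $r'$. There are at most $1+\log_2n$ values of $r'$. Hence the copy is behind with probability at most $1/8$.

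A copy that is behind answers $0$. Each copy is then within $\varepsilon$ of $x^\top w^*(t)$ with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log(1/\beta))$ independent copies is within $\varepsilon$ with probability at least $1-\beta$. We return the interval of radius $\varepsilon$ around the median.

For initialization, we build the tree of column norms and run $n$ void steps, each of which rewrites an entry with its own value. Every copy starts its first epoch during these steps, and we put $X_t=0$ before it starts.

**Memory.** The first halves of a seed's atom and view depend only on its row index. The second halves depend only on its ticket. In each list $\mathcal S_{\ell,m}$ with $m<\ell$, we may therefore store each distinct row index and each distinct ticket once, with its multiplicity. This does not increase the work. A copy then stores $O(K^2(n+d)+KB)$ numbers, which proves Case (i).

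**Case (ii).** Let $\gamma=\lambda\varepsilon^2/2$, and replace $\phi$ by its Moreau envelope
$$\phi_\gamma(r)=\min_{r'}\Big\{\phi(r')+\frac{(r-r')^2}{2\gamma}\Big\}.$$
This function is convex and 1-Lipschitz, has Property A, and satisfies $\phi-\gamma/2\le\phi_\gamma\le\phi$.

Let $P$ and $P_\gamma$ be the two objectives, with minimizers $w^*$ and $w_\gamma$. Strong convexity gives
$$\lambda\|w_\gamma-w^*\|^2\le P(w_\gamma)-P(w^*)+P_\gamma(w^*)-P_\gamma(w_\gamma)\le\gamma/2.$$
Thus $\|w_\gamma-w^*\|\le\varepsilon/2$ at all times. Apply Case (i) with accuracy $\varepsilon/2$ and $\kappa=2/(\lambda\varepsilon)^2$, and return the interval of radius $\varepsilon$. ∎

### A.2 Proof of Theorem 2

**The instances.** Let $\nu=n/2$. There is one control feature and there are $d_0\le n$ further features.

- Half of the rows equal $(1/8,0,\dots,0)$.
- The other rows are $\big((1-u_i)/2,\ b_i/(8\sqrt{d_0})\big)$ for $i\in[\nu]$, where $u_i\in\{0,1\}$ and $b_i\in\{\pm1\}^{d_0}$.

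Row $i$ is *on* if $u_i=1$. One modification switches a row on or off. We claim that the control coefficient of the solution is $4$, and that
$$w_j^*=\frac8{n\sqrt{d_0}}\sum_{i\in[\nu]}u_ib_{ij}\qquad(j\in[d_0]).\tag{13}$$

The vector in (13) has norm at most $4$, so it contributes at most $1/2$ in absolute value to any margin. The rows of the first kind and the rows that are on thus have margin at most $1/2$ and dual value $1$. The rows that are off have margin at least $3/2$ and dual value $0$. These dual values reproduce the claimed vector in the optimality condition $w=-\frac{64}n\sum_i\phi'(z_i^\top w)z_i$, which proves the claim.

In both parts, the signs are random and the input repeats a *cycle* of at most $n$ modifications. Each cycle begins and ends with all rows off. We bound the expected number of probes in every cycle from below, so the start-up cost $C$ plays no role.

**Part (i).** Put
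$$d_0=n,\qquad R=\Big\lceil\frac{5(S+1)}n\Big\rceil,\qquad h=\Big\lfloor\frac1{9R^2n\varepsilon^2}\Big\rfloor,\qquad g=\Big\lfloor\frac\nu{Rh}\Big\rfloor.$$
For small $c$, the assumptions give $h\ge1$ and $Rh\le\nu$. Hence $g\ge n/(4Rh)$.

Form $R$ groups of rows. Each group consists of $h$ independent uniform sign vectors, each repeated $g$ times. Any remaining rows have fixed signs and stay off. For each group in turn, the cycle switches the group on, queries all $j\in[d_0]$, and switches the group off.

There are $M=Rn$ queries. By (13), each concerns a sum of $h$ signs, and these sums involve disjoint sets of signs. A correct answer locates its sum to within
$$\frac{\varepsilon n^{3/2}}{8g}\le\frac{\varepsilon Rh\sqrt n}2\le\frac{\sqrt h}6.$$

Suppose that some cycle uses at most $Mh/16$ probes in expectation. Call a run *good* if it makes at most $Mh/4$ probes and gives at most $M/20$ wrong answers. By Markov's inequality, the run is good with probability at least $1-1/4-1/5>1/2$. Fix a random string for which this remains true.

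There are $2^S$ possible memory contents at the start of the cycle. So for one fixed content, the run started from it on uniform signs is good with probability greater than $2^{-S-1}$.

Now condition on a transcript of this run with at most $Mh/4$ probes. The answers are then fixed, and the unread signs are independent and uniform. At least $M/2$ of the sums have $h'\ge h/2$ unread signs.

Such a sum falls in a given interval of length $\sqrt h/3$ with probability at most $1/2$. Indeed, if the length is less than $2$, the interval contains at most one attainable value. Otherwise it contains at most $\sqrt h/3$ attainable values, each of probability at most $1/\sqrt{h'}\le\sqrt{2/h}$.

These sums are conditionally independent. By Hoeffding's inequality, the run is good with probability at most
$$\exp\big(-2(0.4)^2M/2\big)\le\exp(-0.8(S+1))<2^{-S-1}.$$
This is a contradiction. Therefore $nT+MQ\ge Mh/16$, and
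$$T+Q\ge\frac h{16}\ge\frac1{288R^2n\varepsilon^2}.$$
Since $R=O(\rho)$, part (i) follows.

**Part (ii).** Let $H_2$ be the binary entropy function. Fix $\alpha\in(0,1/8)$ with $5\alpha+H_2(4\alpha)\le1/1024$, and put
$$d_0=\Big\lfloor\frac1{5\varepsilon^2}\Big\rfloor,\qquad R=\Big\lceil\frac{S+1}{\alpha\nu}\Big\rceil,\qquad k=\lfloor4\alpha\nu\rfloor.$$
For small $c$ we have $R\le d_0\le n$. All signs $b_{ij}$ are now independent and uniform. A cycle draws a fresh uniform $u\in\{0,1\}^\nu$, switches on the corresponding rows, queries all $j\in[d_0]$, and switches the rows off.

Suppose that some cycle uses at most $\alpha\nu d_0/R$ probes in expectation. Then some $R$ of the sign columns together receive at most $\alpha\nu$ probes in expectation. Fix the random string, the inputs of earlier cycles and all other columns so that this still holds. Let $Y\in\{\pm1\}^{\nu\times R}$ denote the $R$ remaining columns.

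By Markov's inequality, at least half of all $Y$ have the following property: for at least half of all $u$, at most $k$ probes go to $Y$. For each such $Y$, the pigeonhole principle gives a set $I$ of $k$ rows for which
$$\mathcal U=\{u:\text{ all probes to }Y\text{ lie in the rows }I\}$$
has density at least $2^{-1-H_2(4\alpha)\nu}$. For large $\nu$, this is at least $2^{-\nu/512}$.

Classify these matrices $Y$ by three items: the memory at the start of the cycle, the set $I$, and the rows of $Y$ in $I$. Within one class, the set $\mathcal U$ is the same, and so are the answers for each $u\in\mathcal U$. Some class has density at least
$$2^{-1-S-H_2(4\alpha)\nu-kR}.$$

A class is contained in the product of its $R$ column projections. Hence its projection $\mathcal A\subseteq\{\pm1\}^\nu$ onto some column $j$ has density at least
$$2^{-(5\alpha+H_2(4\alpha))\nu}\ge\exp(-\nu/512).$$

We now use the bounded differences inequality [21]. If a function of $\nu$ independent bits changes by at most $1$ when one bit changes, then it deviates from its mean by at least $r$ in a given direction with probability at most $\exp(-2r^2/\nu)$.

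Apply this to the Hamming distance from $\mathcal A$. The lower tail shows that the mean distance is at most $\nu/32$. The upper tail then shows that the distance exceeds $\nu/8$ with probability at most $\exp(-9\nu/512)$. The same inequality gives $\Pr(\sum_iu_i<3\nu/8)\le\exp(-\nu/32)$.

For large $\nu$, we have $3\exp(-9\nu/512)<2^{-\nu/512}$. So there is a vector $u\in\mathcal U$ with $\sum_iu_i\ge3\nu/8$ such that $2u-\mathbf 1$ and $\mathbf 1-2u$ are within distance $\nu/8$ of points $b$ and $b'$ of $\mathcal A$, respectively. Then
$$b^\top u\ge\nu/8,\qquad b'^\top u\le-\nu/8.$$

By (13), two matrices in the class have values of $w_j^*$ that differ by at least $1/\sqrt{d_0}>2\varepsilon$. They receive the same interval, so one of the answers is wrong. This is a contradiction.

Therefore $nT+d_0Q\ge\alpha\nu d_0/R$. Since $d_0\le n$ and $R=O(\rho)$,
$$T+Q\ge\frac{\alpha d_0}{2R}\ge\frac c{\rho\,\varepsilon^2}.\qquad∎$$
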